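# Closed-Form Property Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which statistics are both given by a formula and elicited by a scoring rule. Call a property *algebraic of degree at most $D$* if, on mixtures of any finitely many distributions, it is an algebraic function of the weights of degree at most $D$, analytic for positive weights and continuous up to the boundary. We prove that an elicitable $\mathbb R^k$-valued property of this kind is determined by the ratios among at most $kD+k(k+1)/2$ expectations. The outcome space is arbitrary, and the score need not be differentiable or even continuous.

For rational properties ($D=1$) the bound is $k(k+3)/2$. Least squares attains it, and nothing else does, up to a link function and away from boundary distributions. We also show that an elicitable polynomial property is a function of at most $k$ means, and we classify elicitable rational pairs locally. The proofs use a regularity theorem: on a finite-dimensional domain, an analytic property elicited by any score is elicited near a generic point by an analytic score with definite Hessian.

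**Keywords:** Elicitation, property, scoring rule, least squares, algebraic degree, Osband's principle.

## 1. Introduction

A few empirical risk minimizers can be written down explicitly, among them means, ratios of means, and linear regression coefficients. Each sees the data only through a short list of averages. This is not true of explicit statistics in general. The pair (mean, $j$th central moment) is polynomial in the distribution and has a two-dimensional identification function, yet it involves all of the first $j$ moments. We show that elicitability forces the list to be short, and that among rational properties least squares has the longest list possible.

For real-valued properties, elicitability is essentially equivalent to convexity of level sets (Lambert et al., 2008; Steinwart et al., 2014). Frongillo and Kash (2015) showed that the vector-valued case is different. Building on Savage (1971), Gneiting (2011), and Abernethy and Frongillo (2012), they determined all scores for linear and ratio-of-linear properties. They also gave a property with flat level sets, which can be taken to be quadratic, that no twice differentiable score elicits. Their Question 1 asks which level set structures are elicitable. The properties just listed are all rational functions of the distribution, and we study their question for rational and algebraic properties in general.

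The first obstacle is regularity. The usual tool, the principle of Osband (1985) as developed by Fissler and Ziegel (2016), presumes a differentiable expected score. We show that for analytic properties this presumption is harmless near generic points. The second obstacle is that Osband's principle is a local condition and does not detect whether a property has a formula. To use the formula, we let the mixture weights become negative. A formula with $D$ branches then allows the expected score at most $D$ nondegenerate critical points. On the other hand, too many independent expectations always allow us to create one more.

Polynomial properties have been studied for losses with several observations (Casalaina-Martin et al., 2017). Lower bounds on report dimension are known for particular statistics, including central moments (Frongillo and Kash, 2021; Jia, 2026). For the logarithmic score on finitely many outcomes, Huh (2014) and Duarte et al. (2021) characterize the models with a rational maximum likelihood estimator. We know of no earlier bound that covers arbitrary scores.

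The closest precedent for our method is in differential geometry. A tight immersion of a compact $k$-manifold spans at most $k(k+3)/2$ dimensions (Kuiper, 1970), and for $k\ge2$ equality characterizes the Veronese manifold (Little and Pohl, 1971). We borrow Kuiper's idea of perturbing a function at a nondegenerate maximum by one that vanishes there to second order. Having no compactness, we need a local version of this argument, which turns out to work for every $D$.

Our results are:

1. Elicitable analytic properties on finite-dimensional domains have analytic scores near generic points (Theorem 6).
2. An elicitable algebraic property of degree at most $D$ involves at most $kD+k(k+1)/2$ expectations (Theorem 11).
3. A rational property attaining the bound is a link of least squares on interior distributions (Theorem 14).
4. Elicitable polynomial properties are generically links of linear ones (Theorem 15), and elicitable rational pairs locally have one of two forms (Theorem 16).

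## 2. Background

### 2.1. Scoring rules and properties

**Definition 1** *Let $\mathcal P$ be a convex set of distributions on $\Omega$. A* property *is a map $\Gamma:\mathcal P\to\mathbb R^k$, with range $\mathcal R$. A* score *is a map $\mathsf S:\mathcal R\times\Omega\to\mathbb R$ with each $\mathsf S(r,\cdot)$ $\mathcal P$-integrable. It* elicits *$\Gamma$ if $\Gamma(p)$ is the unique maximizer of $\mathsf S(r,p)=\mathbb E_p[\mathsf S(r,\omega)]$ for every $p\in\mathcal P$. A* link *of $\Gamma$ is a property $\psi\circ\Gamma$ with $\psi$ injective.*

For finite $\Pi\subseteq\mathcal P$, let $C_\Pi$ be the open positive orthant of $\mathbb R^\Pi$. For nonzero $q\ge0$, let $\Gamma(q)$ be the value of $\Gamma$ at the mixture with weights proportional to $q$. We extend expectations, and hence $\mathsf S(r,q)$, linearly to all $q\in\mathbb R^\Pi$.

More generally, a *property on a cone* is a scale-invariant map $\Gamma$ on an open convex cone $C\subseteq\mathbb R^N$, and its scores are linear in $q\in\mathbb R^N$. If $\mathsf S$ elicits $\Gamma$, then the level sets of $\Gamma$ are convex. Moreover $G(q)=\mathsf S(\Gamma(q),q)$ is convex, with subgradient $\mathsf S(\Gamma(q),\cdot)$ at $q$. We write $J$ for Jacobian matrices and $\nabla$ for gradients.

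### 2.2. Closed forms and rank

**Definition 2** *A property is* analytic *if, for every finite $\Pi$, it is real analytic on $C_\Pi$ and continuous on $\overline{C_\Pi}\setminus\{0\}$. An analytic property is* algebraic of degree at most $D$ *if, for every $\Pi$, its coordinates generate an extension of degree at most $D$ of the field of rational functions of $q$. It is* rational *if $D=1$. It is* polynomial *if, for every $\Pi$, it is a polynomial in the normalized weights.*

The formulas for different $\Pi$ need not have bounded size or a common shape. Piecewise formulas, such as those for quantiles and expectiles of discrete distributions, are excluded. We use the same terms for a property on a single cone, with no boundary condition.

**Definition 3** *The* rank *of $\Gamma$ is the least $n$ for which there is a $\mathcal P$-integrable $\phi:\Omega\to\mathbb R^n$ such that $\Gamma(p)=\Gamma(p')$ whenever $\mathbb E_p[\phi]$ is a positive multiple of $\mathbb E_{p'}[\phi]$. It is infinite if no such $n$ exists.*

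A vector of $k$ means, or of $k$ ratios with a common denominator, has rank at most $k+1$. A *least-squares property* is one of the form

$$\Gamma(p)=\mathbb E_p[A]^{-1}\,\mathbb E_p[b], \tag{1}$$

where $A(\omega)$ is a symmetric $k\times k$ matrix with positive definite expectation and $b(\omega)\in\mathbb R^k$. It is rational, is elicited by $2r\cdot b(\omega)-r^\top A(\omega)r$, and has rank at most $k(k+3)/2$. Linear regression is the case $A=xx^\top$, $b=yx$.

### 2.3. Linear differential equations

We need the classical existence theorem for analytic systems, in the following form.

**Theorem 4 (Riquier, 1910; Janet, 1929)** *Consider finitely many homogeneous linear partial differential equations for a vector-valued function $u$, with analytic coefficients on a ball $U$. There are a nonempty open $U'\subseteq U$ and an analytic matrix function $Z$ on $U'$ such that:*

*(i) each equation of $Z(r)u(r)=0$ is a linear combination, with coefficients analytic on $U'$, of the given equations and their derivatives;*

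*(ii) for each $r\in U'$, every vector in $\ker Z(r)$ is the value at $r$ of an analytic solution defined near $r$.*

To obtain this form, run Janet's completion over the field of quotients of analytic functions, ranking derivatives first by their order. It ends with an equivalent passive orthonomic system. Remove the zeros of the finitely many denominators used, and let $Z$ collect the equations of order zero. Then apply Riquier's existence theorem (see Ritt, 1950, Ch. VIII), setting all parametric derivatives of positive order to zero.

## 3. Analytic properties

Let $\Gamma$ be a nonconstant, elicitable, analytic property on a cone $C\subseteq\mathbb R^N$. Let $d\le k$ be the largest rank of $J\Gamma$, which is attained on a dense open set. Near a point of this set, some $d$ coordinates of $\Gamma$ form a submersion $\gamma$, and $\Gamma=\iota\circ\gamma$ with $\iota$ analytic and injective.

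Choose a neighborhood $O$ with analytic coordinates $(r,t)$ ranging over a product of balls $U\times T$, so that $\gamma(r,t)=r$. Let $\hat q(r)$ be the point with coordinates $(r,0)$. Following the construction of identification functions in Frongillo and Kash (2015, Prop. 18), set

$$V(r)=J\gamma(\hat q(r)),\qquad L(r)=\ker V(r).$$

By scale invariance, $\hat q(r)\in L(r)$. By convexity of level sets, the whole fiber $\gamma^{-1}(r)$ lies in $L(r)$, and it is open there because the dimensions agree. Hence $\ker J\gamma(q)=L(\gamma(q))$, and the graph of $\gamma$ is an open subset of the connected analytic manifold

$$\mathcal I=\{(q,r)\in\mathbb R^N\times U: q\in L(r)\}.$$

Differentiating $\gamma(\hat q(r))=r$ and $V(r)\hat q(r)=0$ gives

$$V(r)\,J\hat q(r)=I,\qquad J_r\big(V(r)q\big)=-I\ \text{ at } q=\hat q(r). \tag{2}$$

We begin with a version of Osband's principle for arbitrary scores. Proofs not given in the text are in Appendix A.

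**Lemma 5** *Let $O$ have coordinates $(r,t)\in U\times T$ as above, with $\gamma(r,t)=r$. Let $G$ be convex on an open convex set containing $O$, and suppose $\sigma(\gamma(q))$ is a subgradient of $G$ at each $q\in O$. Then the distributional Jacobian of $\sigma:U\to\mathbb R^N$ has the form $J\sigma=M\nu$, with $\nu$ a positive Radon measure and $M$ a matrix-valued density. For $\nu$-almost every $r$, the matrix $M(r)J\gamma(q)$ is symmetric positive semidefinite for all $q\in\gamma^{-1}(r)$.*

The measure $\nu$ may be singular, and $M$ may be rank-deficient almost everywhere. Nevertheless, a nondegenerate analytic score exists.

**Theorem 6** *In the setting above, $U$ contains a ball on which there is an analytic map $s$ into $\mathbb R^N$ with $Js(r)=V(r)^\top\Lambda(r)$, where $\Lambda(r)$ is symmetric positive definite. Consequently, near each point of a dense open subset of $C$, the property $\Gamma$ is a link of a property elicited by an analytic score with negative definite Hessian.*

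Thus an argument that excludes smooth scores on every open set excludes all scores. For instance, the differentiability proviso in Example 1 of Frongillo and Kash (2015) can be dropped when the function $f$ there is analytic.

From now on $U$ denotes the ball given by Theorem 6, and $f_q(r)=s(r)\cdot q$. By (2),

$$\nabla f_q(r)=0\iff q\in L(r),\qquad \nabla^2 f_q(r)=-\Lambda(r)\ \text{ at } q=\hat q(r). \tag{3}$$

The first equivalence holds for all $q\in\mathbb R^N$, including those outside $C$.

For a property on a cone, let $K$ be the space of directions $v$ with $J\Gamma(q)v=0$ for all $q\in C$. When $C=C_\Pi$ we write $K_\Pi$. The next lemma passes from finite mixtures to all of $\mathcal P$.

**Lemma 7** *Let $\mathsf S$ elicit an analytic property $\Gamma$ on $\mathcal P$, and suppose $n=\sup_\Pi\operatorname{codim}K_\Pi$ is finite. Then $\Gamma$ has rank $n$. A function $\phi$ attaining the rank is unique, as a functional on $\mathcal P$, up to a linear change of coordinates. It satisfies $K_\Pi=\{v:\mathbb E_v[\phi]=0\}$ for all $\Pi$ containing some fixed finite $\Pi_0$.*

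*Let $C\subseteq\mathbb R^n$ be the interior of the cone generated by the vectors $\mathbb E_p[\phi]$, and let $\mathcal P^\circ=\{p:\mathbb E_p[\phi]\in C\}$. There are a $\mathcal P$-integrable $\phi_0$ and vectors $c(r)$ such that*

$$\mathsf S(r,p)=\mathbb E_p[\phi_0]+c(r)\cdot\mathbb E_p[\phi]\qquad\text{for } r\in\Gamma(\mathcal P^\circ),\ p\in\mathcal P. \tag{4}$$

*On $\mathcal P^\circ$ we have $\Gamma(p)=\bar\Gamma(\mathbb E_p[\phi])$, where $\bar\Gamma$ is an elicitable analytic property on $C$ with $K=\{0\}$. If $\Gamma$ is rational, so is $\bar\Gamma$.*

We call the members of $\mathcal P^\circ$ *interior* distributions. A restriction of this kind is already needed to describe the scores for linear properties (Frongillo and Kash, 2015, Example 2).

## 4. Algebraic properties

Let $\mathcal F$ be a finite-dimensional space of analytic functions on a ball $U\subseteq\mathbb R^d$, containing the constants. Call $\mathcal F$ *proper* if, at every $x\in U$, the gradients of its members span $\mathbb R^d$ and some member has a nondegenerate local maximum. By the first condition and Sard's theorem, almost every member of a proper space has only nondegenerate critical points.

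**Lemma 8** *In the setting of Section 3, the space $\mathcal F=\{f_q+c: q\in\mathbb R^N,\ c\in\mathbb R\}$ is proper and has dimension $1+\operatorname{codim}K$. If $\Gamma$ is algebraic of degree at most $D$, then no member of $\mathcal F$ has more than $D$ nondegenerate critical points.*

**Proof** Properness follows from Theorem 6 and (3). The function $f_v$ is constant exactly when $v\in L(r)$ for all $r\in U$. This says that $J\Gamma(q)v$ vanishes on an open set, which by analyticity means $v\in K$.

Some linear combination $\theta$ of the coordinates of $\Gamma$ is a primitive element of the field they generate. Thus $\theta$ satisfies a monic equation of degree at most $D$, and each coordinate is a polynomial in $\theta$, all with coefficients rational in $q$. It follows that, for $q$ outside a proper algebraic set, at most $D$ points $(q,y)$ satisfy all polynomial identities that hold on the graph of $\Gamma$.

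These identities hold at $(q,\iota(r))$ for $(q,r)$ in an open subset of $\mathcal I$, and so on all of $\mathcal I$ by analytic continuation. By (3), $f_q$ has at most $D$ critical points for generic $q$. The claim follows, since nondegenerate critical points survive small changes of $q$. ∎

To create critical points, we use a mountain pass that is stable under perturbation. Its proof uses the radial reduction of Nehari (1960).

**Lemma 9** *Let $h$ be a homogeneous polynomial of degree $m\ge3$ that takes a positive value, and let*

$$F_0(\tau,y)=\pm\tau^2+h(y)-\tfrac12|y|^2 .$$

*There is a compact set $\Xi$, not containing the origin, such that every smooth function sufficiently close to $F_0$ in $C^2(\Xi)$ has a critical point in $\Xi$. The same holds with the scalar variable $\tau$ omitted.*

**Proposition 10** *Let $\mathcal F$ be a proper space of dimension $n+1$ on $U\subseteq\mathbb R^d$, no member of which has more than $D$ nondegenerate critical points. Then*

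$$n\le dD+\tfrac12d(d+1).$$

*If $D=1$, then each member of $\mathcal F$ is determined by its second-order Taylor polynomial at any one point.*

**Proof** Suppose $f\in\mathcal F$ has distinct nondegenerate critical points $x_1,\dots,x_j$, with $x_1$ a local maximum. Suppose also that a nonconstant $g\in\mathcal F$ satisfies

$$\nabla g(x_1)=\dots=\nabla g(x_j)=0,\qquad\nabla^2g(x_1)=0. \tag{5}$$

We claim that some member of $\mathcal F$ has $j+1$ nondegenerate critical points, one of them a local maximum.

After an affine change of variables and subtracting constants, we have $x_1=0$, $f(0)=g(0)=0$, and $\nabla^2f(0)=-I$. The lowest-order term $h$ of $g$ at $0$ has degree $m\ge3$. Replacing $g$ by $-g$ if necessary, we may assume that $h$ takes a positive value. Put $f_\epsilon=f+\epsilon^{2-m}g$. As $\epsilon\downarrow0$,

$$\epsilon^{-2}f_\epsilon(\epsilon y)\longrightarrow h(y)-\tfrac12|y|^2$$

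in $C^2$ on compact sets.

Each $x_i$ is critical for $f_\epsilon$, and the Hessian at $x_1$ is unchanged. The Hessian determinant at $x_i$ is a polynomial in $\epsilon^{2-m}$ with nonzero constant term, so it vanishes for only finitely many $\epsilon$. Fix a small $\epsilon$ that avoids these values and for which $\epsilon\Xi$ contains no $x_i$.

Every member of $\mathcal F$ close enough to $f_\epsilon$ has nondegenerate critical points near $x_1,\dots,x_j$, the first a local maximum. By Lemma 9 it has a further critical point in $\epsilon\Xi$. For almost every such member, this point is also nondegenerate. This proves the claim.

Now take $j$ as large as possible, so that $1\le j\le D$. By the claim, only constants satisfy (5). Since (5) consists of $dj+d(d+1)/2$ linear conditions, the bound follows. If $D=1$, we can apply the claim with $j=1$ at any point of $U$, which gives the last statement. ∎

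We arrive at the main result.

**Theorem 11** *Let $\Gamma:\mathcal P\to\mathbb R^k$ be elicitable and algebraic of degree at most $D$. Then its rank $n$ satisfies*

$$n\le kD+\tfrac12k(k+1).$$

*Every score eliciting $\Gamma$ has the form (4) on $\Gamma(\mathcal P^\circ)$, with the same $\phi:\Omega\to\mathbb R^n$.*

**Proof** If $\Gamma$ is constant on $C_\Pi$, then $\operatorname{codim}K_\Pi=0$. Otherwise Theorem 6, Lemma 8, and Proposition 10 give $\operatorname{codim}K_\Pi\le dD+d(d+1)/2$ for some $d\le k$. Now apply Lemma 7. ∎

In particular, an elicitable analytic property that is not a function of finitely many expectations cannot have bounded algebraic degree. Identifiability would not suffice: on finitely supported distributions on $\mathbb R$, the pair (mean, $j$th central moment) has $k=2$, $D=1$, and rank $j+1$.

**Example 1** The bound is attained for $D=1$ (Theorem 14). It is also attained for $k=1$, by a score that is a polynomial of degree $D+1$ on a short interval and has linearly independent coefficient functions.

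In general, the term $kD$ is correct to within a factor of two. Let $e=\lceil D/2\rceil$, write $r=(t,z)\in\mathbb R\times\mathbb R^{k-1}$, and consider

$$c(t)+2z\cdot b(t)-z^\top Az,$$

where $A$ is symmetric, $\deg b\le e$, $\deg c\le 2e$, and $c(0)=0$. Let the outcomes be a basis of the coefficient space, chosen close to $A=I$, $b=0$, $c=-t^2-t^{2e}$.

Every mixture then has a unique, nondegenerate maximizer. It satisfies $z=A^{-1}b(t)$, and $t$ is a critical point of $c+b^\top A^{-1}b$. So the degree is at most $2e-1\le D$. The rank is the number of coefficients, which is

$$\tfrac12k(k+1)+(k+1)e-1\ \ge\ \tfrac12k(k+1)+\tfrac12kD .$$

Proposition 10 also applies directly to likelihood. The *maximum likelihood degree* of an algebraic model is the number of complex critical points of $\sum_i q_i\log p_i$, for generic $q$, on the smooth part of its Zariski closure where no $p_i$ vanishes (Catanese et al., 2006).

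**Corollary 12** *Let $\mathcal M$ be a connected analytic $k$-dimensional submanifold of the open probability simplex. Suppose its Zariski closure has dimension $k$ and maximum likelihood degree $D$. Then $\mathcal M$ lies in an exponential family of dimension at most $kD+k(k+1)/2$.*

**Proof** On a chart in the smooth part, let $\mathcal F$ be spanned by $1$ and the functions $\log p_i$. It is proper because the Fisher information is positive definite. Nondegenerate critical points persist under perturbation, so each member has at most $D$ of them. Fix $p^*$ in the chart. Proposition 10 bounds the dimension of the span of the vectors $\log p-\log p^*$ over the chart. By analyticity, this span contains $\log p-\log p^*$ for every $p\in\mathcal M$. ∎

## 5. Rational properties

### 5.1. Least squares is the extreme case

When $D=1$ and equality holds in Proposition 10, the space $\mathcal F$ is rigid. The following is a local counterpart of the theorem of Little and Pohl (1971).

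**Proposition 13** *Let $k\ge2$, and let $\mathcal F$ be a proper space of dimension $1+k(k+3)/2$ on $U\subseteq\mathbb R^k$, no member of which has two nondegenerate critical points. Then on a smaller ball there are analytic functions $w_0,\dots,w_k$ such that $[w_0:\dots:w_k]$ is a local diffeomorphism into projective space and $\mathcal F$ is the space of quadratic forms in $w$.*

Since $1\in\mathcal F$, we have $w^\top Bw=1$ for some symmetric $B$. Expected scores are therefore Rayleigh quotients, and the report is a generalized eigenvector. Rationality forces $B$ to have rank one, which turns the eigenvector problem into a linear system.

**Theorem 14** *An elicitable rational property $\Gamma:\mathcal P\to\mathbb R^k$ has rank at most $k(k+3)/2$. If equality holds, then on $\mathcal P^\circ$ it is a link of a least-squares property (1). Conversely, (1) attains this rank whenever the $k(k+3)/2$ expectations in it are linearly independent on $\mathcal P$.*

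### 5.2. Polynomial properties

Polynomial properties include the expectations of U-statistics, such as variances, covariances, and cumulants. The pair (mean, variance) is elicitable because it is a link of two means. Generically, this is the only way in which a polynomial property can be elicitable.

**Theorem 15** *Let $\Gamma:\mathcal P\to\mathbb R^k$ be elicitable and polynomial. Then $\Gamma(p)=\psi(\mathbb E_p[\phi'])$ for some $\phi':\Omega\to\mathbb R^d$ with $d\le k$ and some polynomial map $\psi$. Moreover, $\Gamma(p)$ determines $\mathbb E_p[\phi']$ whenever the latter lies outside a fixed proper algebraic subset of $\mathbb R^d$.*

**Proof** We may assume that $\Gamma$ is nonconstant. Work on a cone $C_\Pi$ where it is nonconstant, with the notation of Section 3. Let $\hat\gamma$ be the polynomial extension of $\gamma$ to the hyperplane $\mathbf 1\cdot q=1$. By analytic continuation, $\hat\gamma(q)=r$ on the connected manifold

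$$\mathcal I_1=\{(q,r)\in\mathcal I:\mathbf 1\cdot q=1\}.$$

If $(q,r)\in\mathcal I_1$ and $\nabla^2f_q(r)\xi=0$, then $(0,\xi)$ is tangent to $\mathcal I_1$. Differentiating $\hat\gamma(q)=r$ then gives $\xi=0$. So $\nabla^2f_q(r)$ is nonsingular throughout $\mathcal I_1$.

Let $q$ be the normalization of $\hat q(r)$, and take $v\in L(r)$ with $\mathbf 1\cdot v=0$. The symmetric matrix $\nabla^2f_q(r)+t\nabla^2f_v(r)$ is definite at $t=0$ and nonsingular for all real $t$. This forces $\nabla^2f_v(r)=0$. By Proposition 10, $f_v$ is constant, so $v\in K_\Pi$.

We also have $K_\Pi\subseteq L(r)$. This inclusion is strict, as otherwise all the spaces $L(r')$ would equal $K_\Pi$ and could not cover an open set. Hence $K_\Pi=L(r)\cap\mathbf 1^\perp$, which has codimension $d+1$.

Apply Lemma 7. Since $\mathbf 1$ vanishes on $K_\Pi$ for all $\Pi\supseteq\Pi_0$, we may take $\phi=(1,\phi')$, with $\phi'$ of length $d\le k$. On each such $\Pi$, $\Gamma$ is a polynomial $\psi$ in $\mathbb E_p[\phi']$. These polynomials agree on an open set, so they coincide.

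The matrix $J\psi$ has rank $d$ outside a proper algebraic set. If two distinct attainable means $z,z'$ give the same report, then $\psi$ is constant on the segment between them, so $z$ lies in that set. ∎

The exceptional set cannot be removed. On $z_2>0$, the tangent planes of the convex function $z_1^2/\sqrt{z_2}$ elicit $[z_1,z_1z_2]$, which loses $z_2$ when $z_1=0$.

### 5.3. Toward a full classification

For pairs, Theorem 14 leaves only the ranks $3$, $4$, and $5$. In rank $4$ the level sets form a family of lines in projective three-space, and the classification of Kummer (1866) applies. This gives a local answer to Question 1 of Frongillo and Kash (2015) for rational pairs.

**Theorem 16** *Let $\Gamma:C\to\mathbb R^2$ be a rational property on a cone, with $J\Gamma$ of rank two somewhere. Then $\Gamma$ is elicitable on some open convex subcone if and only if, on some open convex subcone, it is a link of one of the following:*

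*(i) $A(q)^{-1}b(q)$, with $A$ and $b$ linear and $A(q)$ a symmetric positive definite $2\times2$ matrix;*

*(ii) the two-stage ratio*

$$\left[\,t,\ \frac{a_3+a_2\,\chi_1(t)}{a_4+a_2\,\chi_2(t)}\,\right],\qquad t=\frac{a_1}{a_2},$$

*where $a_1,\dots,a_4$ are linear in $q$ and $\chi_1,\chi_2$ are rational functions.*

We do not know the corresponding list in higher dimensions, or the exact bound when both $k$ and $D$ exceed one.

**Question 1** *For $k\ge3$, which rational properties of rank strictly between $k+1$ and $k(k+3)/2$ are elicitable? Does Example 1 have the largest possible rank when $D$ is odd?*

## Appendix A. Omitted material

### Proof of Lemma 5

We have $\nabla G=\sigma\circ\gamma$ almost everywhere, so $\sigma$ is measurable by Fubini's theorem. It is locally bounded because subgradients are.

The distributional Hessian of $G$ is a symmetric positive semidefinite matrix of Radon measures. In the coordinates $(r,t)$, the $r$-derivative of $\sigma\circ\gamma$ is $J\sigma\otimes dt$. By the chain rule this is a measure, so $J\sigma$ is one too. Write $J\sigma=M\nu$, with $\nu$ its total variation.

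By the chain rule again, the Hessian of $G$ has density $M(r)J\gamma(r,t)$ with respect to a smooth positive multiple of $\nu\otimes dt$. This density is therefore symmetric positive semidefinite almost everywhere. Fubini's theorem and continuity in $t$ finish the proof. ∎

### Proof of Theorem 6

Let $\mathsf S$ elicit $\Gamma$, and let $\sigma(r)\in\mathbb R^N$ represent the linear functional $\mathsf S(\iota(r),\cdot)$. Optimal reports are unique, so $\sigma$ is injective.

By Lemma 5, $MV$ is symmetric positive semidefinite $\nu$-almost everywhere. Multiply $MV=V^\top M^\top$ on the right by $J\hat q$ and use (2). This gives

$$M=V^\top\Lambda_0,\qquad \Lambda_0=(J\hat q)^\top MV\,J\hat q ,$$

with $\Lambda_0$ symmetric positive semidefinite. Distributional derivatives commute, so $\Lambda=\Lambda_0\nu$ solves the system

$$\partial_i\big(V^\top\Lambda e_j\big)=\partial_j\big(V^\top\Lambda e_i\big),\qquad 1\le i,j\le d. \tag{6}$$

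Apply Theorem 4 to (6), taking the entries of a symmetric matrix $\Lambda$ as the unknowns. The operations in part (i) are valid for distributions. Hence $\Lambda_0(r)\in\ker Z(r)$ for $\nu$-almost every $r\in U'$.

We claim that $\ker Z(r)$ contains a positive definite matrix for some $r\in U'$. Suppose not. If a space of symmetric matrices has no positive definite member, then its positive semidefinite members have a common unit null vector $\xi$. Otherwise a finite sum of them would be definite.

This relation between $Z$ and $\xi$ is semialgebraic. By semialgebraic choice and stratification (Bochnak et al., 1998), the relevant matrices $Z$ split into finitely many analytic submanifolds, on each of which $\xi$ can be chosen analytically. Their preimages under $r\mapsto Z(r)$ are locally closed and cover $U'$, so one has nonempty interior.

On that interior we have a nowhere vanishing analytic vector field $\xi(r)$ with $J\sigma\,\xi=V^\top\Lambda_0\xi\,\nu=0$. In local coordinates with $\xi=\partial_1$, the function $\sigma$ agrees almost everywhere with a function of the remaining coordinates. This contradicts injectivity and proves the claim.

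By Theorem 4(ii), system (6) has an analytic solution $\Lambda$ that is positive definite on some ball. On that ball, (6) says that $V^\top\Lambda$ is the Jacobian of an analytic map $s$.

Finally, fix $r_1$ in this ball. By (3), for $q$ near $\hat q(r_1)$ the function $f_q$ has negative definite Hessian on a fixed small ball around $r_1$, and $\gamma(q)$ is its critical point there. So $s(r)\cdot q$ elicits $\gamma$ near $\hat q(r_1)$. Such points are dense, because $O$ was an arbitrarily small neighborhood of an arbitrary point of maximal rank. ∎

### Proof of Lemma 7

We first show that

$$K_\Pi=\{v:\ \mathsf S(r,v)\text{ is the same for all }r\in\Gamma(C_\Pi)\}. \tag{7}$$

If $v$ belongs to the right side, then moving along $v$ does not change the optimal report, so $v\in K_\Pi$. Conversely, let $v\in K_\Pi$. On the convex open set $C_\Pi\cap(C_\Pi-tv)$ we have

$$G(q+tv)-G(q)=t\,\mathsf S(\Gamma(q),v).$$

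The left side is locally Lipschitz and has zero gradient almost everywhere, so it is constant. Any two points of $C_\Pi$ lie in this set for small $t>0$, which proves (7).

Choose $\Pi_0$ with $\operatorname{codim}K_{\Pi_0}=n$, and let $\Pi\supseteq\Pi_0$. Continuity up to the boundary gives $K_\Pi\cap\mathbb R^{\Pi_0}\subseteq K_{\Pi_0}$. By maximality of $n$, it follows that $\operatorname{codim}K_\Pi=n$ and $\mathbb R^\Pi=\mathbb R^{\Pi_0}+K_\Pi$.

Write some $u\in C_\Pi$ as $u_0+v$ according to this sum. For $q\in C_{\Pi_0}$ and small $\epsilon>0$, the point $q+\epsilon v=(q-\epsilon u_0)+\epsilon u$ lies in $C_\Pi$. Its report does not depend on $\epsilon$, so by continuity it equals $\Gamma(q)$. Thus $\Gamma(C_{\Pi_0})\subseteq\Gamma(C_\Pi)$. The same argument gives $\Gamma(C_\Pi)\subseteq\Gamma(C_{\Pi'})$ for $\Pi'\supseteq\Pi$.

By (7), there are $r_0,\dots,r_n\in\Gamma(C_{\Pi_0})$ such that the functions $\phi_j=\mathsf S(r_j,\cdot)-\mathsf S(r_0,\cdot)$, $1\le j\le n$, have linearly independent expectations on $\mathbb R^{\Pi_0}$. These expectations vanish on $K_\Pi$. Counting dimensions gives $K_\Pi=\{v:\mathbb E_v[\phi]=0\}$.

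Suppose $\mathbb E_p[\phi]=t\,\mathbb E_{p'}[\phi]$ with $t>0$. Include $p$ and $p'$ in $\Pi$. The points $p+\epsilon u$ and $tp'+\epsilon u$ of $C_\Pi$ differ by an element of $K_\Pi$, so they have the same report. Letting $\epsilon\downarrow0$ gives $\Gamma(p)=\Gamma(p')$. Hence the rank is at most $n$.

For any function as in Definition 3, the kernel of its expectation on $\mathbb R^\Pi$ lies in $K_\Pi$. This gives the reverse inequality and the uniqueness statement.

Set $\phi_0=\mathsf S(r_0,\cdot)$, and let $r\in\Gamma(C_\Pi)$. By (7), the functional $\mathsf S(r,\cdot)-\mathsf S(r_0,\cdot)$ vanishes on $K_{\Pi'}$ for every $\Pi'\supseteq\Pi$. So it equals $c(r)\cdot\mathbb E[\phi]$ on $\mathbb R^{\Pi'}$, with $c(r)$ already determined on $\mathbb R^{\Pi_0}$. The images of the cones $C_\Pi$, $\Pi\supseteq\Pi_0$, under $q\mapsto\mathbb E_q[\phi]$ have union $C$. This proves (4).

Define $\bar\Gamma(\mathbb E_q[\phi])=\Gamma(q)$ on these images. It is elicited by $c(r)\cdot z$ and has $K=\{0\}$. Locally it is $\Gamma$ composed with an affine section of $q\mapsto\mathbb E_q[\phi]$. Hence it is analytic, and it is rational if $\Gamma$ is. ∎

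### Proof of Lemma 9

Let $\mu=\max_{|u|=1}h(u)>0$ and $\Sigma=\{u:|u|=1,\ h(u)\ge\mu/2\}$. For $u\in\Sigma$, the function $(\tau,\rho)\mapsto F_0(\tau,\rho u)$ has a critical point at

$$\tau=0,\qquad\rho(u)=\big(m\,h(u)\big)^{-1/(m-2)}.$$

Its Hessian there is $\operatorname{diag}(\pm2,\,m-2)$, which is nonsingular. The critical value is $-(\frac12-\frac1m)\rho(u)^2$, a strictly increasing function of $h(u)$.

Let $\Xi$ be a compact neighborhood of $\{(0,\rho(u)u):u\in\Sigma\}$ on which $y\ne0$, and let $F$ be close to $F_0$ in $C^2(\Xi)$. By the implicit function theorem and compactness, $(\tau,\rho)\mapsto F(\tau,\rho u)$ has a critical point that depends smoothly on $u$ and is uniformly close to $(0,\rho(u))$.

The corresponding critical value is uniformly close to that of $F_0$. Its maximum over $\Sigma$ is therefore attained where $h(u)>\mu/2$, which is in the interior of $\Sigma$ relative to the sphere. At the resulting point, the derivatives of $F$ in $\tau$, $\rho$, and $u$ all vanish. The proof without $\tau$ is the same. ∎

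### Proof of Proposition 13

By Proposition 10 and a dimension count, at every $x\in U$ each polynomial of degree at most two is the Taylor polynomial of exactly one member of $\mathcal F$.

*Step 1: rank-one Hessians come from squares.* Let $f\in\mathcal F$ have a nonzero square of a linear form as its Taylor polynomial at $x$. By the analytic Morse lemma with parameters, there are coordinates $(\tau,y)$ centered at $x$ in which $f=\tau^2+g(y)$, with $g=O(|y|^3)$.

Suppose $g\ne0$, and let $m\ge3$ be its order of vanishing. Choose a sign so that the lowest-order term $h$ of $\pm g$ takes a positive value. Let $f'\in\mathcal F$ have Taylor polynomial $-|y|^2/2$ in these coordinates, and put $f_\epsilon=\pm f+\epsilon^{m-2}f'$. Then $x$ is a nondegenerate critical point of $f_\epsilon$, and

$$\epsilon^{-m}f_\epsilon(\epsilon^{m/2}\tau,\epsilon y)\longrightarrow\pm\tau^2+h(y)-\tfrac12|y|^2$$

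in $C^2$ on compact sets. By Lemma 9 and Sard's theorem, a small perturbation of $f_\epsilon$ has two nondegenerate critical points, which is impossible. So $f=\tau^2$.

*Step 2: the square roots form a linear space.* Take $x$ as the origin, and let $Q_{ij}\in\mathcal F$ have Taylor polynomial $x_ix_j$. By Step 1, $Q_{ii}=z_i^2$ with $z_i=x_i+O(|x|^2)$. For $i\ne j$ put $R=Q_{ij}-z_iz_j$. For each real $t\ne0$, Step 1 gives

$$(z_i+tz_j)^2+2tR=Q_{ii}+2tQ_{ij}+t^2Q_{jj}=(z_i+tz_j+u_t)^2,$$

with $u_t=O(|x|^2)$. Hence $2tR=u_t\,(2z_i+2tz_j+u_t)$.

If $R\neq 0$, its lowest-order term is divisible by $x_i+tx_j$ for every $t\ne0$, which is impossible. So $Q_{ij}=z_iz_j$. It follows that the set $W_x$ of analytic germs $\ell$ with $\ell(x)=0$ and $\ell^2\in\mathcal F$ is the linear space $\operatorname{span}(z_1,\dots,z_k)$.

*Step 3: varying the point.* Choose $x'$ near $x$ with $z_1(x')\ne0$ and $z_2(x')=\dots=z_k(x')=0$. By Step 2 at $x'$, we have $W_{x'}=\operatorname{span}(z_2,\dots,z_k,v)$ for some $v$, and these functions form coordinates at $x'$.

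On a small ball around $x'$, let $W=\operatorname{span}(z_1,\dots,z_k,v)$. The first-order Taylor polynomials of these $k+1$ functions at $x'$ are independent. So a basis $w$ of $W$ defines a local diffeomorphism into projective space.

The quadratic map $\ell\mapsto\ell^2\bmod\mathcal F$ vanishes on the hyperplanes $H_1=\operatorname{span}(z_1,\dots,z_k)$ and $H_2=W_{x'}$ of $W$. Choose $x''$ in the ball with $z_2(x'')\ne0$, and let $H_3=\{\ell\in W:\ell(x'')=0\}$. Since $z_2$ lies in $H_1\cap H_2$ but not in $H_3$, we have

$$H_3=(H_1\cap H_3)+(H_2\cap H_3)\subseteq W_{x''},$$

where the inclusion uses linearity of $W_{x''}$.

The quadratic map thus vanishes on three distinct hyperplanes, so it is zero. Hence $\mathcal F$ contains all quadratic forms in $w$. These form a space of dimension $(k+1)(k+2)/2=\dim\mathcal F$. ∎

### Proof of Theorem 14

The bound is Theorem 11. For the converse statement, choose $\Pi$ on which the expectations in (1) are independent. A direction $v\in K_\Pi$ satisfies $\mathbb E_v[b]=\mathbb E_v[A]\,r$ for an open set of $r$, so $\mathbb E_v[A]=0$ and $\mathbb E_v[b]=0$. Thus $\operatorname{codim}K_\Pi=k(k+3)/2$.

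Now suppose the rank is $n=k(k+3)/2$. By Lemma 7 we may work on a cone $C\subseteq\mathbb R^n$ with $K=\{0\}$. Proposition 10 forces $d=k$.

Suppose first that $k=1$. A scale-invariant function that is continuous at the origin is constant, so $C\ne\mathbb R^2$. Hence there are linear coordinates $(A,b)$ with $A>0$ on $C$. Then $\Gamma$ is a nonconstant analytic function of $b/A$ with convex level sets, so that function is injective. From now on let $k\ge2$.

*Step 1: the local form.* By Proposition 13, we have $1=w^\top Bw$ and $f_q=w^\top Q(q)w$, where $Q$ is a linear map onto the symmetric matrices modulo $B$. For any $w\in\mathbb R^{k+1}$ with $Bw\ne0$, set

$$L'(w)=\{q:Q(q)w\in\operatorname{span}(Bw)\}.$$

This subspace has codimension $k$. By (3) and Lagrange multipliers, $L'(w(r))=L(r)$.

Suppose $\operatorname{rank}B\ge2$. Then $\{w:Bw\ne0\}$ is connected, and so is the analytic manifold of triples $(q,v,w)$ with $q,v\in L'(w)$. Let $\tilde J(q)$ be $J\Gamma(q)$ with its denominators cleared. The identity $\tilde J(q)v=0$ holds on an open subset of this manifold, and hence on all of it. For generic $q$ the matrix $\tilde J(q)$ has rank $k$, so every $L'(w)$ containing $q$ equals $\ker\tilde J(q)$.

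Diagonalize $B$. For a generic diagonal $Q$, the quotient $w^\top Qw/w^\top Bw$ has nondegenerate critical points in projective space at two coordinate axes. These persist under perturbation. So some generic $q$ lies in both $L'(w)$ and $L'(w')$ with $w,w'$ not parallel, and therefore $L'(w)=L'(w')$.

Since $k\ge2$, there is $\alpha\perp w$ with $\alpha\cdot w'\ne0$ and $\alpha\notin\operatorname{span}(Bw')$. A vector $v$ with $Q(v)=\alpha\alpha^\top$ modulo $B$ then lies in $L'(w)$ but not in $L'(w')$, a contradiction.

Hence $B$ has rank one, and after a change of basis $w=(1,\beta)$. Up to a term independent of the report,

$$f_q=2b(q)\cdot\beta-\beta^\top A(q)\beta,$$

where $(A,b)$ are linear coordinates on $\mathbb R^n$. By (3), on some open subset of $C$ the matrix $A(q)$ is positive definite and $\Gamma$ is a function of $\beta(q)=A(q)^{-1}b(q)$.

*Step 2: the global form.* Let $C_+$ be the convex set of $q\in C$ with $A(q)$ positive definite. By analyticity, $J\Gamma$ vanishes on $\ker J\beta$ throughout $C_+$. So $\Gamma$ is constant on the convex level sets of $\beta$ there. The given score therefore yields subgradients of $G$ of the form $\sigma(\beta(q))$.

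Put $Y(r)v=b(v)-A(v)r$, so that $J\beta(q)=A(q)^{-1}Y(r)$ when $\beta(q)=r$. Apply Lemma 5 locally to $\beta$. Symmetry of $MA^{-1}Y$ gives $M=Y^\top\Lambda_0$, with $\Lambda_0A^{-1}$ symmetric for an open set of symmetric matrices $A$. By linearity, $\Lambda_0X$ is symmetric for every symmetric $X$, so $\Lambda_0$ is scalar.

Thus there is a scalar measure $\lambda$ such that, for every $v$,

$$\nabla(\sigma\cdot v)=\big(b(v)-A(v)r\big)\,\lambda .$$

Take $A(v)=0$ and $b(v)=e_i$. Equality of mixed derivatives gives $\partial_j\lambda=0$ for $j\ne i$. Since $k\ge2$, $\lambda$ is a constant. Integrating,

$$G(q)=\tfrac\lambda2\,b(q)^\top A(q)^{-1}b(q)+\text{an affine function}.$$

This holds locally, and hence on the connected set $C_+$. We have $\lambda\ne0$ because $\Gamma$ is nonconstant. So $\nabla G(q)$, which is determined by $\Gamma(q)$, in turn determines $\beta(q)$. Hence $\Gamma$ is a link of $\beta$ on $C_+$.

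Finally, suppose $C_+\ne C$. Then some $q\in C$ has $A(q)$ singular and positive semidefinite. By moving $b$ slightly, we may assume that $b(q)$ is outside the range of $A(q)$. Then $G$ is unbounded as we approach $q$ from $C_+$, which contradicts its continuity on $C$. ∎

### Proof of Theorem 16

*Sufficiency.* Form (i) is elicitable. For (ii), shrink the cone and change signs so that $a_2>0$ and $a_4+a_2\chi_2(t)>0$. For a report $(t,u)$, put

$$g_i=a_{i+2}+a_2\chi_i(t)+\chi_i'(t)(a_1-ta_2),\qquad \mathsf S=\lambda(2ta_1-t^2a_2)+2ug_1-u^2g_2 .$$

This score is linear in $q$, and

$$\partial_t\mathsf S=(2\lambda+2u\chi_1''-u^2\chi_2'')(a_1-ta_2),\qquad\partial_u\mathsf S=2(g_1-ug_2).$$

At the true report the gradient vanishes and the Hessian is diagonal. For large $\lambda$ the Hessian is negative definite, so $\mathsf S$ elicits the property locally.

*Necessity.* Restrict to a subcone where $\Gamma$ is elicitable, and factor out $K$ as in Lemma 7. Scale invariance and Proposition 10 give $3\le n\le5$. If $n=3$, then $\Gamma$ is locally a link of two ratios with a common denominator, which is (i) with scalar $A$. If $n=5$, Theorem 14 applies.

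Let $n=4$. The spaces $L(r)$ are lines in $\mathbb P^3$, and they are values of the rational map $q\mapsto\ker J\Gamma(q)$. Their complex Zariski closure is an irreducible surface of lines. As in the previous proof, $\tilde J(q)v=0$ whenever $q$ and $v$ lie on one line of this surface. So a generic point lies on exactly one of the lines.

By Kummer's classification (Kummer, 1866; see Ponce et al., 2017), such a surface is, over $\mathbb C$, the closure of one of the following families:

(a) the lines $a_1=ta_2$, $a_3+\chi(t)a_4=ua_2$, in suitable coordinates, with $\chi$ rational (constant $\chi$ gives the lines through a point);

(b) the secants of a twisted cubic;

(c) the lines joining a line $\ell$ to an irreducible curve $X$, where a general plane through $\ell$ meets $X$ in exactly one point off $\ell$.

Call a point of a general line a *focus* if, at that point, the Jacobian of the line's equations with respect to its two parameters is singular. On $L(r)$, the foci are the zeros of $\det\nabla^2f_q(r)$.

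By Proposition 10, the map $q\mapsto\nabla^2f_q(r)$ is injective on the two-dimensional space $L(r)$. Its image contains a definite matrix. Simultaneous diagonalization therefore shows that there are two distinct real foci. This excludes (a), where the Jacobian determinant is $a_2^2$.

In (b) and (c), a general line meets the defining curves in two points. Each is a focus, because the line moves in a one-parameter subfamily through it. Both points are therefore real for general real $r$. Each defining curve then has infinitely many real points, since otherwise all the lines would pass through one point. Hence these curves are defined over $\mathbb R$.

In case (c), choose real coordinates with $\ell=\{a_1=a_2=0\}$. The plane $a_1=ta_2$ meets $X$ off $\ell$ at a point $(t,1,-\chi_1(t),-\chi_2(t))$, with $\chi_1,\chi_2$ real and rational. The lines through this point in this plane are the level sets of (ii).

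In case (b), choose real coordinates $(q_0,\dots,q_3)$ in which the cubic is $x(u)=(u_0^3,u_0^2u_1,u_0u_1^2,u_1^3)$. The point $\hat q(r)$ is not a focus, so it equals $x(u)+x(u')$ for independent real $u,u'$. After a linear change of the parameter, $u_0>0$ and $u_0'>0$. Put

$$A(q)=\begin{bmatrix}q_0&q_1\\q_1&q_2\end{bmatrix},\qquad b(q)=\begin{bmatrix}q_2\\q_3\end{bmatrix}.$$

At $\hat q(r)$ we have $A=u_0\,uu^\top+u_0'\,u'u'^\top$, so $A$ is positive definite nearby. If $\beta=A(q)^{-1}b(q)$, then the secant through $q$ meets the cubic at the points $x(1,t)$ with $t^2=\beta_1+\beta_2t$. Thus $\Gamma$ is locally a link of $\beta$, which is form (i). ∎
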